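# The Planted Clique Threshold of Frank–Wolfe with Diagonal Loading

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal loading gives a tight continuous relaxation of the Densest $k$-Subgraph problem, with or without vertex-attribute constraints. Lu, Sidiropoulos, and Konar solve this relaxation by the Frank–Wolfe algorithm and test it on planted cliques. We ask how large a clique the algorithm can recover, and how the answer depends on the loading and the constraints. In $G(n,p)$, with the recommended loading $\lambda=1$ and any small fixed relative tolerance, there is a sharp threshold at
$$k=\Big(1-\tfrac1{\sqrt2}\Big)\sqrt{\tfrac{p}{1-p}\,n\ln n}.$$
Equal quotas on a fixed number of equal groups do not move it. Neither does any tight loading up to $n^{1/4}$. For $\lambda=n^\alpha$ with $1/4<\alpha<1/2$, the constant rises to $1-\sqrt{1-2\alpha}$. We also show that a negative loading removes the logarithmic factor. It makes the clique the only stationary point once $k\ge C\sqrt n$, and the same algorithm then finds it.

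## 1 Introduction

The Densest $k$-Subgraph (D$k$S) problem asks for $k$ vertices that span as many edges as possible. Lu et al. (2025) introduced its vertex-attribute-constrained version, VAC-D$k$S, in which each group of vertices must supply a minimum number of members. They maximize $x^{\mathsf T}(A+\lambda I)x$ over the convex hull of the feasible sets. On unweighted graphs, this relaxation is tight for all instances exactly when $\lambda\ge1$. Since further loading can only add local maximizers, they run Frank–Wolfe with $\lambda=1$ from a uniform starting point.

Their synthetic benchmark is a clique planted in a random graph. The algorithm recovers it in 13 of 20 runs in one setting, and in every run in another. Tightness concerns global maximizers, so it cannot explain these outcomes. In this paper, we determine the clique size at which the algorithm passes from failure to success.

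### 1.1 Related Work: Planted Clique Recovery

The closest analysis of the algorithm is by Lu et al. (2026). For D$k$S with non-integral $\lambda>1$, they classify the stationary points and prove that a saddle-escaping variant reaches an integral local maximizer in finitely many steps. Their analysis does not identify which maximizer is reached. We know of no earlier recovery or failure threshold for this algorithm.

Kučera (1995) showed that the largest degrees reveal a planted clique of size $C\sqrt{n\log n}$. Size $C\sqrt n$ is reached by spectral methods (Alon et al., 1998), convex programming (Ames & Vavasis, 2011), peeling (Feige & Ron, 2010), and message passing (Deshpande & Montanari, 2015). This remains the best known order for polynomial time; see Kunisky & Mao (2026) for recent progress.

For local methods, the outcome depends on the dynamics. The Metropolis process fails even for almost linear $k$ (Chen et al., 2023). Gheissari et al. (2023) give a discrete descent that succeeds at $C\sqrt n$ from the full vertex set but fails from the empty set. Chen & Wainwright (2015) analyze projected gradient descent from a spectral starting point. These results do not cover Frank–Wolfe, which applies a discontinuous oracle to the same graph for polynomially many short steps.

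Our auxiliary runs are in the spirit of the leave-one-out and random-sign sequences of Chen et al. (2019). We also use Maurey's sampling argument, which Barman (2015) applied to D$k$S. Our potential function resembles the argument of Monderer & Shapley (1996) for fictitious play.

### 1.2 Our Contributions

- We find the recovery threshold, with its leading constant, for every loading $\lambda=n^{\alpha+o(1)}\ge1$ with $\alpha<1/2$. At $\lambda=1$, it is smaller by a factor of $2+\sqrt2$ than the size at which the $k$ largest degrees first contain a constant fraction of the clique.
- We control the run by exchanging the neighborhoods of two vertices that it has not yet distinguished. This leaves the trajectory exactly unchanged, so no stability estimate for the oracle is needed.
- We show that a negative loading lets the same algorithm recover cliques of size $C\sqrt n$.

### 1.3 Notation

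For a vector $x$ and a vertex set $S$, $x(S)=\sum_{v\in S}x_v$, and $\mathbf 1_S$ is the indicator vector of $S$. We write $J$ for the all-ones matrix and $I_S=\operatorname{diag}(\mathbf 1_S)$. An unmarked norm is Euclidean or spectral. We put $N=\ln n$ and $(a)_+=\max\{a,0\}$. Asymptotics refer to $n\to\infty$, and implicit constants may depend on the fixed parameters.

## 2 Problem Statement

**Definition 1 (Balanced Planted Clique).** Fix $p\in(0,1)$ and $r\ge1$. The $n$ vertices form $r$ groups of size $n/r$, and a set $K$ contains $k/r$ vertices of each group. All pairs inside $K$ are edges. Every other pair is an edge independently with probability $p$. Given an integer quota $0\le\kappa\le k/r$, a set is *feasible* if it has $k$ vertices, at least $\kappa$ of them in each group.

The case $\kappa=0$ is ordinary D$k$S. Let $A$ be the adjacency matrix and $\mathcal P$ the convex hull of the indicators of feasible sets. The relaxation is
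$$\max_{x\in\mathcal P}\ g(x)=x^{\mathsf T}(A+\lambda I)x. \tag{1}$$

In this model, the initialization of Lu et al. (2025) is $x_1=u=(k/n)\mathbf 1$. Iteration $t$ of their algorithm proceeds as follows.

1. Select a feasible set $S_t$ whose indicator $s_t$ maximizes $s^{\mathsf T}(A+\lambda I)x_t$. Put $d_t=s_t-x_t$.
2. Stop if $d_t^{\mathsf T}(A+\lambda I)x_t\le\varepsilon\,\big(g(x_t)-pk^2\big)$.
3. Otherwise, set $x_{t+1}=x_t+\gamma_td_t$, where $\gamma_t=\min\{1,\ d_t^{\mathsf T}(A+\lambda I)x_t/(L\|d_t\|^2)\}$ and $0/0=0$.

We adopt three conventions.

**Stopping rule.** Lu et al. leave the convergence test unspecified. Step 2 compares the Frank–Wolfe gap with the excess of the objective over its background level. We assume $0\le\varepsilon\le(1-p)/100$.

**Ties.** Step 1 returns the first maximizer in a fixed ordering of the feasible sets. Breaking ties by vertex index is such a rule.

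**Step size.** Lu et al. take $L=\|A+\lambda I\|$. We prove our results for any deterministic $L=\Theta(n)$. They then also hold, with probability $1-o(1)$, for $L=\lceil\|A+\lambda I\|\rceil$. Indeed, the norm is a convex $\sqrt2$-Lipschitz function of the edge indicators. By Talagrand's inequality (see Vershynin, 2018), it lies within $N$ of its median with probability $1-o(1)$, and the median is $\Theta(n)$. A union bound over $O(N)$ integers therefore suffices.

## 3 Main Theoretical Results

### 3.1 The Recovery Threshold

Put $\Lambda=\sqrt{pN/(1-p)}$. For constants $c>0$ and $0\le\alpha<1/2$, consider
$$k=(c+o(1))\Lambda\sqrt n,\qquad 1\le\lambda=n^{\alpha+o(1)}. \tag{2}$$
Define
$$\bar\alpha=\max\{\alpha,1/4\},\qquad c^*(\alpha)=1-\sqrt{1-2\bar\alpha}.$$

**Theorem 1.** *Assume (2) with $c>c^*(\alpha)$. With probability $1-n^{-\Omega(1)}$, the algorithm stops at an iteration $T\le n^{1-\bar\alpha}$ with $S_T=K$ and $\|x_T-\mathbf 1_K\|_\infty<1/3$. If $\varepsilon=0$, then $x_T=\mathbf 1_K$.*

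*Proof.* See Appendix C. ∎

**Theorem 2.** *Assume (2) with $c<c^*(\alpha)$. If $\alpha\le1/4$, assume also that $\varepsilon\ge n^{-1/5}$. With probability $1-n^{-\Omega(1)}$, all the selected sets together contain at most $n^{\bar\alpha}=o(k)$ vertices of $K$, and every iterate satisfies $x_t(K)\le n^{\bar\alpha}$.*

*Proof.* See Appendix F. ∎

**Corollary 1.** *For $\lambda=1$ and any fixed $0<\varepsilon\le(1-p)/100$, the recovery threshold is $c=1-1/\sqrt2\approx0.293$, regardless of $r$ and $\kappa$.*

The formula has an informal explanation. For $c<1$, the first selected set contains about $n^\sigma$ clique vertices, where
$$\sigma=\tfrac12\big(1-(1-c)^2\big).$$
They give every clique vertex an advantage of order $n^\sigma$. This advantage must overcome noise of order $\sqrt k\approx n^{1/4}$, as well as the bonus $\lambda$ given to vertices already selected. The condition $\sigma>\bar\alpha$ is exactly $c>c^*(\alpha)$.

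The two unweighted experiments of Lu et al. (2025) have $k/(\Lambda\sqrt n)\approx0.43$ and $0.77$. Both values lie between our threshold and the degree threshold $c=1$. This comparison is only indicative, because our results are asymptotic and their runs are capped at 500 iterations.

### 3.2 Landscape Analysis under Negative Loading

Tightness in the worst case requires $\lambda\ge1$. On planted instances, the opposite sign works better.

**Theorem 3.** *There is a constant $C_1=C_1(p,r)$ with the following property. Let $C_1\sqrt n\le k\le n^{2/3}$ and $\lambda=p-(1-p)k/2$. With probability $1-o(1)$, $\mathbf 1_K$ is the only stationary point of (1), and the algorithm stops within $O(nk^3)$ iterations with $S_T=K$.*

*Proof.* See Appendix G. ∎

## 4 Analysis of the Frank–Wolfe Iterates

### 4.1 Centered Coordinates

Define
$$W=\frac{A-p(J-I)}{1-p}=Z+\mathbf 1_K\mathbf 1_K^{\mathsf T}-I_K,\qquad \beta=\frac{\lambda-p}{1-p},\qquad M=W+\beta I.$$
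The symmetric matrix $Z$ vanishes on the diagonal and on $K\times K$. Its other entries above the diagonal are i.i.d., bounded, and centered, with variance $p/(1-p)$. Every entry of $W$ is at most $1$.

Put $q(x)=x^{\mathsf T}Mx$, $G_t=d_t^{\mathsf T}Mx_t$, and $\bar L=L/(1-p)$. Since $A+\lambda I=(1-p)M+pJ$, the algorithm selects by the *scores* $Mx_t$, stops if $G_t\le\varepsilon q(x_t)$, and uses $\gamma_t=\min\{1,G_t/(\bar L\|d_t\|^2)\}$. Its iterates have the form
$$x_t=a_tu+y_t,\qquad a_t=\prod_{i<t}(1-\gamma_i),\qquad \tau_t=1-a_t,\qquad y_t=\tau_tz_t,$$
where, for $t\ge2$, $z_t$ is a convex combination of $s_1,\dots,s_{t-1}$.

We write $x^\circ$ for $x$ with its coordinates in $K$ set to zero. We will often use the bounds $\|d_t\|_1\le2k$ and $\|d_t\|^2\le2k$, and the fact that $k/\sqrt n\le\|x\|\le\sqrt k$ on $\mathcal P$.

For the rest of this section, assume (2), so that $\beta\ge1$. Define the normalized degrees and the initial scores by
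$$\xi=\frac{W\mathbf 1}{\Lambda\sqrt n},\qquad \nu=\Lambda\|u\|=\Theta(N),\qquad b=Mu=\nu\xi+\beta u,\qquad B=b^{\mathsf T}s_1.$$

### 4.2 Basic Estimates

**Lemma 1.** *Let $S$ and $S'$ be feasible sets maximizing score vectors $h$ and $h'$, respectively.*

- (a) *If $v\in S$ and $w\notin S$ are in the same group, then $h_v\ge h_w$.*
- (b) *If $v\notin S$, then at least $k/(2r)$ members of $S$ have score at least $h_v$.*
- (c) *If $v,v'\in S\setminus S'$ are in the same group, then $|h_v-h_{v'}|\le2\|h-h'\|_\infty$.*

**Lemma 2.** *For fixed $\theta>0$ and $0<\delta\le1/100$, the following hold with probability $1-O(n^{-2})$.*

- (a) *There is a constant $C_0$ such that, for all $e,f\in\mathbb R^n$,*
$$|e^{\mathsf T}Zf|\le C_0N\big(\|e\|_1\|f\|+\|e\|\,\|f\|_1\big). \tag{3}$$
*For any positive $h\ge2C_0N\|f\|$, at most $(2C_0N\|f\|_1/h)^2$ vertices satisfy $|(Zf)_v|\ge h$.*
- (b) *$\|\xi\|_\infty=O(1)$, $\|Z\mathbf 1_K\|_\infty=O(\sqrt{kN})$, and $|\mathbf 1^{\mathsf T}Z\mathbf 1|\le nN$.*
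- (c) *If $\theta<\sqrt2$, each group has $n^{1-\theta^2/2+o(1)}$ vertices outside $K$ with $\xi_v\ge\theta$. If $\theta<1+c$, then $K$ has $n^{1/2-(\theta-c)_+^2/2+o(1)}$ vertices with $\xi_v\ge\theta$.*
- (d) *Every interval of length $n^{-1/4}$ in $[1-\delta,\infty)$ contains $\xi_v$ for at most $n^{1/4+2\delta}$ vertices $v\notin K$.*
- (e) *$s_1^{\mathsf T}Zs_1\ge-kN$.*

We apply Lemma 2 for finitely many values of $\theta$, and work on the resulting event. By Lemmas 1(a) and 2(c), every member of $S_1$ has $\xi_v\ge\theta$ for each such $\theta<1$. Together with Lemma 2(b) and (c), this gives
$$\|b\|_\infty=O(N),\quad B\ge\nu k/2,\quad q(u)=o(k),\quad\text{and}\quad |S_1\cap K|\le n^{\sigma+2\delta}\ \text{ if }c<1. \tag{4}$$
In particular, $\gamma_1>0$.

**Lemma 3.** *Each step has the following properties.*

- (a) *$\gamma_t\ge\min\{1,G_t/(2k\bar L)\}$ and $q(x_{t+1})\ge q(x_t)+\gamma_tG_t$.*
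- (b) *If $\tau_t\le1/2$, then $\gamma_t=O((N+\tau_tk)/n)$.*
- (c) *If every score in $K$ exceeds every score outside $K$ by at least $h>0$, then $S_t=K$. The step either reaches $\mathbf 1_K$ or reduces $\|x_t-\mathbf 1_K\|_\infty$ by at least $h/(2\bar L)$.*

Lemmas 1–3 are proved in Appendix A.

### 4.3 Vertices with a Shared History

The bound (3) allows more exceptional vertices than there are clique vertices in $S_1$ near the threshold. The next lemma has no exceptional vertices.

**Lemma 4.** *With probability $1-O(n^{-2})$, the following holds at every iteration $t\le n$. Let $R\not\subseteq K$ be contained in all of $S_1,\dots,S_{t-1}$, or disjoint from all of them. Then every $v\in R$ satisfies*
$$|(Zy_t)_v|=O\Big(N\tau_t\big(\sqrt k+k/\sqrt{|R\setminus K|}\big)\Big).$$

*Proof.* See Appendix B. ∎

### 4.4 The Iterates Do Not Spread

The remaining two lemmas concern $\alpha\le1/4$ and $c<1-1/\sqrt2$. Fix $\delta>0$ with
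$$\max\{\sigma,1/5\}+15\delta\le1/4, \tag{5}$$
and define
$$\mathcal X=\big\{x=(1-\tau)u+\tau z:\ \tau\in[0,1],\ z\in\mathcal P,\ \tau\sqrt k\le n^\delta\|x\|\big\}.$$
On this set, the scores have Gaussian-like tails even when $x$ depends on the graph.

**Lemma 5.** *With probability $1-O(n^{-2})$, every $x\in\mathcal X$ has the following properties.*

- (a) *Each group has more than $k$ vertices $w\notin K$ with $(Zx)_w\ge(1-7\delta)\Lambda\|x\|$.*
- (b) *For $\theta\in\{1-c-9\delta,\ 1-9\delta\}$, at most $n^{1-\theta^2/2+\delta}$ vertices satisfy $(Zx^\circ)_w\ge\theta\Lambda\|x\|$.*

*Proof.* See Appendix D. ∎

**Lemma 6.** *On the events of Lemmas 2 and 5, every iterate with $y_t(K)\le\tau_tn^{1/4}$ lies in $\mathcal X$. Moreover, $q(x_t)\ge1$ whenever $\tau_t>1/2$.*

*Proof.* See Appendix E. ∎

## 5 Conclusion

Frank–Wolfe on the tight relaxation has a sharp planted clique threshold of order $\sqrt{n\log n}$. Loading starts to change this threshold only at $n^{1/4}$, and a suitable negative loading achieves recovery at order $\sqrt n$.

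Two questions remain open. For $\alpha\le1/4$, our failure proof needs $\varepsilon\ge n^{-1/5}$, so it does not exclude an eventual escape when the tolerance is zero. We also have not determined the threshold for negative loadings of magnitude between $n^{1/4}$ and $n^{1/2}$.

## References

- N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.
- B. Ames and S. Vavasis. Nuclear norm minimization for the planted clique and biclique problems. *Mathematical Programming*, 2011.
- S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*, 2015.
- Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. *Mathematical Programming*, 2019.
- Y. Chen and M. Wainwright. Fast low-rank estimation by projected gradient descent. arXiv:1509.03025, 2015.
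- Z. Chen, E. Mossel, and I. Zadik. Almost-linear planted cliques elude the Metropolis process. *SODA*, 2023.
- Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 2015.
- U. Feige and D. Ron. Finding hidden cliques in linear time. *AofA*, 2010.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
- D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 2015.
- R. Gheissari, A. Jagannath, and Y. Xu. Finding planted cliques using gradient descent. arXiv:2311.07540, 2023.
- T. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 1960.
- L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 1995.
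- D. Kunisky and S. Mao. Improved polynomial-time algorithms for detecting and recovering planted $\Theta(\sqrt n)$-cliques. arXiv:2609.24780, 2026.
- Q. Lu, N. Sidiropoulos, and A. Konar. The vertex-attribute-constrained densest $k$-subgraph problem. arXiv:2508.06655, 2025.
- Q. Lu, N. Sidiropoulos, and A. Konar. On densest $k$-subgraph mining and diagonal loading: optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388, revised 2026.
- D. Monderer and L. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 1996.
- W. Stout. *Almost Sure Convergence*. Academic Press, 1974.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs of Lemmas 1–3

We use two known tail estimates.

**Moderate deviations.** Let $X_1,\dots,X_n$ be independent copies of a random entry of $Z$, and let $\|f\|_\infty\le n^{-1/5}\|f\|$. For fixed $\theta\ge0$, Kolmogorov's exponential bounds (Stout, 1974, Section 5.2) give, uniformly in $f\ne0$,
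$$\Pr\Big[\sum_jf_jX_j\ge(\theta+o(1))\Lambda\|f\|\Big]=n^{-\theta^2/2+o(1)}. \tag{6}$$
The upper bound remains valid if terms are omitted from the sum.

**Counting rows.** Let $Y=\sum_vY_v$, where the indicator $Y_v$ depends only on row $v$ of $Z$. Each independent entry affects at most two indicators. Finner's inequality gives $\mathbb Ee^{hY}\le\prod_v(\mathbb Ee^{2hY_v})^{1/2}$ for real $h$, so the Chernoff bounds hold with halved exponents (Finner, 1992; Gavinsky et al., 2015):
$$\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/16},\qquad \Pr[Y\ge m]\le2^{-m/2}\quad\text{for }m\ge6\,\mathbb EY. \tag{7}$$

*Proof of Lemma 1.* Part (a) follows by exchanging $v$ and $w$.

For (b), suppose first that $\kappa\ge k/(2r)$, and apply (a) in the group of $v$. Otherwise, the groups in which $S$ exceeds its quota contain at least $k-r\kappa\ge k/2$ members of $S$. Each of them can be exchanged for $v$.

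For (c), we find $w\in S'\setminus S$ such that $S-v+w$ and $S'-w+v$ are feasible. Take $w$ in the group of $v$ if possible. If not, $S$ has more members than $S'$ in that group, and we take $w$ in a group where $S'$ has more members than $S$. The set $S-v'+w$ is also feasible. Hence $h_{v'}\ge h_w$ and $h'_w\ge h'_v$, which gives $h_{v'}\ge h_v-2\|h-h'\|_\infty$. The reverse inequality is symmetric. ∎

*Proof of Lemma 2.* (a) Hoeffding's inequality and a union bound give, for all vertex sets $S$ and $T$,
$$|\mathbf 1_S^{\mathsf T}Z\mathbf 1_T|=O\Big(\sqrt N\big(|S|\sqrt{|T|}+|T|\sqrt{|S|}\big)\Big).$$
A vector $e\ge0$ equals $\int_0^\infty\mathbf 1_{\{e>h\}}\,dh$, and $\int|\{e>h\}|\,dh=\|e\|_1$. With its entries in decreasing order, Cauchy–Schwarz gives
$$\int_0^\infty\sqrt{|\{e>h\}|}\,dh=\sum_ie_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+N}\,\|e\|.$$
Splitting $e$ and $f$ into positive and negative parts and integrating proves (3). For the counting statement, let $e$ be the sign vector of $Zf$ on the vertices being counted, and zero elsewhere.

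(b) These bounds follow from Hoeffding's inequality.

(c) We have $\xi_v=(Z\mathbf 1)_v/(\Lambda\sqrt n)$ outside $K$, with an additional term $c+o(1)$ inside $K$. Apply (6) and (7).

(d) Such an interval corresponds to $n^{1/4+o(1)}$ possible degrees. By the de Moivre–Laplace estimate and unimodality, each has probability at most $n^{-1/2-(1-\delta)^2/2+o(1)}$. The expected count is therefore at most $n^{1/4+\delta+o(1)}$. Apply (7) to a grid of polynomially many intervals.

(e) Fix a feasible set $S$ and condition on all entries outside $S\times S$. Increasing an entry inside $S\times S$ raises scores only in $S$. If $S$ was the first maximizer, it remains a maximizer and no new maximizer appears. Thus $\{S_1=S\}$ is an increasing event.

The event $\{\mathbf 1_S^{\mathsf T}Z\mathbf 1_S<-kN\}$ is decreasing and has probability $e^{-\Omega(N^2)}$. Under a product measure, an increasing event and a decreasing event are negatively correlated (Harris, 1960). Their joint probability is therefore at most $\Pr[S_1=S]\,e^{-\Omega(N^2)}$. Sum over $S$. ∎

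*Proof of Lemma 3.* (a) The first bound follows from $\|d_t\|^2\le2k$. By (3), $\|Z\|=O(N\sqrt n)$, so $M\succeq Z\succeq-\bar LI$. The increase of $q$ is thus at least $2\gamma_tG_t-\gamma_t^2\bar L\|d_t\|^2\ge\gamma_tG_t$.

(b) Every entry of $x_t$ is at most $1/2+k/n$, so $\|d_t\|^2\ge k/5$. Also, $G_t\le2k\|Mx_t\|_\infty=O(k(N+\tau_tk))$.

(c) The feasible set $K$ has the $k$ largest scores. We have $G_t\ge h\|d_t\|_1/2$ and $\|d_t\|^2\le\|d_t\|_1\|d_t\|_\infty$. Hence $\gamma_t\ge\min\{1,h/(2\bar L\|d_t\|_\infty)\}$. ∎

## B Proof of Lemma 4

Say that a vector *ties* $v$ and $w$ if these two coordinates are equal. We use the following observation here and in Appendix F.

> (∗) If $e$ and $f$ tie $v$ and $w$, then for each $j\ne v,w$, the value $e^{\mathsf T}Mf$ depends on $Z_{vj}$ and $Z_{wj}$ only through their sum.

Fix $w\notin K$ and $v\ne w$. Consider two auxiliary runs without stopping. One may select only feasible sets containing both vertices, and the other only feasible sets containing neither. Negative step sizes are replaced by zero. All iterates and directions of these runs tie $v$ and $w$.

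Let $D$ be the set of $j\ne v,w$ for which $Z_{vj}$ is random. Condition on the sums $Z_{vj}+Z_{wj}$ for $j\in D$, and on all entries not involved in these sums. By (∗), this determines both auxiliary runs. The differences $Z_{vj}-Z_{wj}$ remain independent, bounded, and symmetric. Hoeffding's inequality shows that, at iteration $t$ of either run,
$$\Big|\sum_{j\in D}(Z_{vj}-Z_{wj})(y_t)_j\Big|\le N\|y_t\|\le N\tau_t\sqrt k$$
with probability $1-e^{-\Omega(N^2)}$. Take a union bound over $v$, $w$, both runs, and $t\le n$.

If $v,w\in R$, the true run agrees with one of the auxiliary runs through $x_t$. Put $\tilde y=y_t^\circ$ if $v\in K$, and $\tilde y=y_t$ otherwise. Then
$$|(Zy_t)_v-(Z\tilde y)_w|=O(N\tau_t\sqrt k)\qquad\text{for every }w\in R\setminus K.$$
Average over $w$, and apply (3) to $\mathbf 1_{R\setminus K}$ and $\tilde y$. ∎

## C Proof of Theorem 1

Choose $0<\delta\le1/100$ with $\frac12-\frac12(1+3\delta-c)_+^2>\bar\alpha+5\delta$. Put
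$$m_0=n^{\bar\alpha+5\delta},\qquad \tau^*=n^{-\bar\alpha-4\delta},\qquad R=\{v:\xi_v\ge1+3\delta\}.$$
By Lemma 2(c), $|R\cap K|\ge m_0$ and $|R\setminus K|\ge n^{1/2-4\delta}$. Also, only $o(k)$ vertices outside $K$ have $\xi_v\ge1+\delta$.

**Step 1: duration of the initial phase.** While $\tau_t\le\tau^*$, (3) and (4) give $s_1^{\mathsf T}Mx_t\ge a_tB-o(k)$ and
$$|q(x_t)|\le|q(u)|+O(\tau_tkN+\tau_t^2k^2)=o(k).$$
Thus $G_t\ge k$, the algorithm does not stop, and $\gamma_t=\Omega(1/n)$. The first iteration $t'$ with $\tau_{t'}>\tau^*$ satisfies $t'=O(n\tau^*)$. Lemma 3(b) gives $\tau_{t'}\le2\tau^*$.

**Step 2: $|S_t\cap K|\ge m_0$ for all $t<t'$.** Call $v$ *quiet* at time $t$ if $|(Zy_t)_v|\le1$. By Lemma 2(a), all but $O((N\tau^*k)^2)=o(k)$ vertices are quiet.

Subtract $a_t\beta k/n$ from all scores and divide by $a_t\nu$. Since $\beta\tau^*=o(1)$, a quiet vertex then has score
$$\xi_v+\zeta_t(\mathbf 1_K)_v+o(1),\qquad \zeta_t=\frac{y_t(K)}{a_t\nu}.$$
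The vector $y_t/a_t$ is coordinatewise nondecreasing in $t$. Hence the set $U_t=\{v\in K:\xi_v+\zeta_t\ge1+2\delta\}$ can only grow. There are two cases.

- As long as $|U_t|<k/(4r)$, we show by induction that $R\subseteq S_t$. If this holds at all earlier times, Lemma 4 gives $|(Zy_t)_v|\le\tau^*n^{1/4+2\delta+o(1)}\le1$ on $R$. Every $v\in R$ therefore has score at least $1+3\delta-o(1)$. At most $|U_t|+o(k)<k/(2r)$ vertices score that high, so $v\in S_t$ by Lemma 1(b).
- Suppose $|U_t|\ge k/(4r)$. If all quiet members of $U_t$ are selected, then $|S_t\cap K|\ge k/(5r)$. Otherwise, Lemma 1(b) gives $k/(2r)$ selected vertices with score at least $1+2\delta-o(1)$. All but $o(k)$ of them lie in $K$.

Both cases give the claim. In particular, $z_{t'}(K)\ge m_0$.

**Step 3: amplification.** Suppose $t\ge t'$ and $z_t(K)\ge m_0$. Put $\mu=y_t(K)$, so that $\mu\ge\tau_tm_0\ge n^\delta$. Then
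$$Mx_t=\mu\mathbf 1_K+Zy_t+e,\qquad \|e\|_\infty\le\|b\|_\infty+\tau_t\beta=o(\mu). \tag{8}$$
By (3), uniformly over $s\in\mathcal P$, we have $s^{\mathsf T}Mx_t=\mu(s(K)+o(k))$. Since $K$ is feasible, $|S_t\cap K|=k-o(k)$. Thus $z_{t+1}(K)\ge m_0$, and these conclusions hold for all $t\ge t'$. They also give
$$G_t=\mu\big(k-x_t(K)+o(k)\big),\qquad q(x_t)=\mu\big(x_t(K)+o(k)\big).$$
While $\tau_t\le3/4$, we therefore have $G_t\ge\mu k/5>\varepsilon q(x_t)$ and $\gamma_t=\Omega(\tau_tm_0/n)$. The algorithm reaches $\tau_t>3/4$ after $O(nN/m_0)$ further steps.

**Step 4: exact recovery.** Let $t''$ be the first iteration with $\tau_{t''}\ge n^\delta\tau^*$. Lemma 3(b) gives $\tau_{t''}=o(1)$. For $t\ge t''$, the sets selected before $t'$ have total weight at most $\tau_{t'}/\tau_t=o(1)$ in $z_t$. Hence $\|z_t-\mathbf 1_K\|_1=o(k)$, and Lemma 2(b) gives $\|Zy_t\|_\infty=o(\tau_tk)$.

By (8), Lemma 3(c) applies with $h=\tau_tk/2$, so $S_t=K$ for all $t\ge t''$. Once $\tau_t>3/4$, we have $\|x_t-\mathbf 1_K\|_\infty\le a_t/a_{t''}<1/3$. Unless it stops first, the algorithm reaches $\mathbf 1_K$ in $O(n/k)$ more steps, and the gap vanishes only there. The total number of iterations is $O(n\tau^*+nN/m_0+n/k)=o(n^{1-\bar\alpha})$. ∎

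## D Proof of Lemma 5

Let $x=(1-\tau)u+\tau z\in\mathcal X$ and $m=\lceil n^{4\delta}\rceil$. Sample $m$ independent indicators of feasible sets, each with mean $z$. Their average has expected squared distance at most $k/m$ from $z$. Hence some such average $\hat z$ satisfies $\|z-\hat z\|\le\sqrt{k/m}$.

Round $\tau$ down to a multiple $\hat\tau$ of $n^{-2}$. Put $\hat x=(1-\hat\tau)u+\hat\tau\hat z$ and $e=x-\hat x$. Then
$$\|e\|\le2n^{-\delta}\|x\|,\qquad \|e\|_1\le3n^\delta\sqrt k\,\|x\|,\qquad \|\hat x\|_\infty\le n^{-1/5}\|\hat x\|.$$
By Lemma 2(a), all but $n^{1/2+3\delta}$ vertices satisfy both $|(Ze)_w|\le\|x\|$ and $|(Ze^\circ)_w|\le\|x\|$.

The points $\hat x$ lie in a deterministic set of size at most $(n^2+1)n^{km}=\exp(n^{1/2+4\delta+o(1)})$. Fix one of them. By (6):

- In each group, the expected number of $w\notin K$ with $(Z\hat x)_w\ge(1-6\delta)\Lambda\|\hat x\|$ is at least $2n^{1/2+5\delta}$.
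- The expected number of $w$ with $(Z\hat x^\circ)_w\ge(\theta-\delta/2)\Lambda\|\hat x\|$ is at most $n^{1-\theta^2/2+\delta/2+o(1)}$.

By (7), the first count is at least $n^{1/2+5\delta}$ and the second is at most $\frac12n^{1-\theta^2/2+\delta}$, except with probability $\exp(-\Omega(n^{1/2+5\delta}))$. Take a union bound over $\hat x$. Passing back to $x$ changes each level by $o(\Lambda\|x\|)$ and each count by at most $n^{1/2+3\delta}$. This proves both parts. ∎

## E Proof of Lemma 6

All statements below concern iterations that the algorithm reaches. For $t\ge2$, define
$$\Delta_t=\frac{a_t}{\tau_t}(B-b^{\mathsf T}z_t)\ge0,\qquad \phi_t=q(z_t)-2\Delta_t,\qquad \psi_t=\frac{s_t^{\mathsf T}Mx_t-a_tB}{\tau_t}.$$
With $\rho_t=\gamma_t/\tau_{t+1}$, we have $z_{t+1}=(1-\rho_t)z_t+\rho_ts_t$ and $a_{t+1}/\tau_{t+1}=(1-\rho_t)a_t/\tau_t$. Expanding gives the identity
$$\phi_{t+1}=(1-\rho_t)^2\phi_t+2\rho_t(1-\rho_t)\psi_t+\rho_t^2q(s_t). \tag{9}$$
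Since $s_t^{\mathsf T}Mx_t\ge z_t^{\mathsf T}Mx_t$, we have $\psi_t\ge\phi_t+\Delta_t$. Therefore
$$\phi_{t+1}\ge(1-\rho_t^2)\phi_t+\rho_t^2q(s_t). \tag{10}$$
By (3), we always have $q(s_t)\ge s_t^{\mathsf T}Zs_t\ge-2C_0Nk^{3/2}$. Let $t_2$ be the first iteration with $\tau_t>1/2$.

**Step 1: $\phi_t\ge-n^{2/3+o(1)}$ for $2\le t\le t_2$.** Suppose first that $\tau_t\le n^{-4/5}$. Then $\|Mx_t/a_t-b\|_\infty\le n^{-3/10+o(1)}$. Lemmas 1(c) and 2(d), together with (4), give $|S_1\setminus S_t|\le n^{1/3}$. By Lemma 2(e) and (3),
$$s_t^{\mathsf T}Zs_t=s_1^{\mathsf T}Zs_1+(s_t-s_1)^{\mathsf T}Z(s_t+s_1)\ge-n^{2/3+o(1)}.$$
Since $\phi_2=q(s_1)$, (10) proves the claim through the first iteration with $\tau_t>n^{-4/5}$.

Now consider the steps with $n^{-4/5}<\tau_t\le1/2$. Lemma 3(b) gives $\rho_t\le n^{-1/5+o(1)}$. The recursion for $a_t/\tau_t$ gives $\sum\rho_t\le-\sum\ln(1-\rho_t)=O(N)$. Hence, over these steps,
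$$\sum\rho_t^2\le n^{-1/5+o(1)}. \tag{11}$$
The last terms of (10) contribute at least $-n^{0.55+o(1)}$ in total, which proves the claim.

**Step 2: the potential becomes large.** Put $\tau_0=n^{\delta/4}/\sqrt k$ and $E=k/\tau_0=n^{3/4-\delta/4+o(1)}$. Every iterate with $\tau_t\le2\tau_0$ lies in $\mathcal X$, because $\|x_t\|\ge1$. We claim that $\psi_t\ge E/2$ whenever $\tau_0\le\tau_t\le2\tau_0$.

- If $\|z_t\|\ge n^{-\delta/8}\sqrt k$, then $\|x_t\|\ge n^{\delta/8}$. Choose $k/r$ of the vertices given by Lemma 5(a) in each group. This feasible set shows that $s_t^{\mathsf T}Mx_t\ge kn^{\delta/8}$. Since $B=O(kN)$, we get $\psi_t\ge E$.
- Otherwise, let $U=\{v:\xi_v\ge1-\delta/16\}$. Lemma 2(c) gives $|U|\le n^{1/2+\delta/8}$, so $z_t(U)\le\sqrt{|U|}\,\|z_t\|=o(k)$. Thus $\xi^{\mathsf T}z_t\le(1-\delta/16+o(1))k$, whereas $\xi^{\mathsf T}s_1\ge(1-\delta/32)k$. It follows that $B-b^{\mathsf T}z_t=\Omega(kN)$ and $\Delta_t\ge E$. By Step 1, $\psi_t\ge\phi_t+\Delta_t\ge E/2$.

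At these steps, (9) gives
$$\phi_{t+1}-E/2\ge(1-\rho_t)^2(\phi_t-E/2)-O(\rho_t^2Nk^{3/2}).$$
The first of them has $\tau_t=(1+o(1))\tau_0$, and $1-\rho_t\le\tau_t/\tau_{t+1}$. The product of the factors $(1-\rho_t)^2$ is therefore at most $1/4+o(1)$. By Step 1 and (11), the first iteration $t_1$ with $\tau_t>2\tau_0$ satisfies $\phi_{t_1}\ge E/3$.

**Step 3: it stays large.** For $t_1\le t\le t_2$, (10) and (11) give $q(z_t)\ge\phi_t\ge E/4$. At every iteration,
$$q(x_t)=\tau_t^2q(z_t)+O(kN).$$
Since $q(x_t)$ is nondecreasing, $q(x_t)\ge E/16-O(kN)\ge1$ for $t\ge t_2$. Thus $q(z_t)\ge E/17$ for all $t\ge t_1$.

If $z_t(K)\le n^{1/4}$, then (3) and $\beta\le n^{1/4+o(1)}$ give
$$E/17\le q(z_t)\le2C_0Nk\|z_t\|+z_t(K)^2+\beta\|z_t\|^2\le n^{o(1)}k\|z_t\|+n^{1/2}.$$
Hence $\|z_t\|\ge n^{-\delta}\sqrt k$. Since $\|x_t\|\ge\tau_t\|z_t\|$, we conclude that $x_t\in\mathcal X$. ∎

## F Proof of Theorem 2

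### The case $\alpha>1/4$

Here $\sigma<\alpha$. Choose $\delta$ with $\sigma+2\delta<\alpha$. Apply Lemma 4 at $t=2$ to $S_1$ and to its complement. This gives $\|Zs_1\|_\infty\le n^{1/4+o(1)}$, so (4) yields $\|Ws_1\|_\infty=o(\beta)$.

Consequently, $s_1$ is the unique maximizer of $s^{\mathsf T}Ms_1$ over $\mathcal P$. It also maximizes $s^{\mathsf T}b$. By induction, $Mx_t=a_tb+\tau_tMs_1$ and $S_t=S_1$ at every iteration. Finally, $x_t(K)\le k^2/n+|S_1\cap K|\le n^\alpha$.

### The case $\alpha\le1/4$

Fix $\delta$ as in (5), and let $\mathcal T$ be the event of Lemmas 2 and 5. Call an iteration $t$ *regular* if it is reached and $S_1,\dots,S_{t-1}$ together contain at most $m_1=n^{1/4-2\delta}$ clique vertices. Regular iterations form an initial segment. On $\mathcal T$, their iterates lie in $\mathcal X$ by Lemma 6.

Call $w\notin K$ *high* if, at some regular iteration,
$$(Zx_t^\circ)_w\ge(1-8\delta)\Lambda\|x_t\|-k^2/n.$$

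**Step 1: on $\mathcal T$, at most $n^{3/4-4\delta+o(1)}$ vertices are high.** Divide the regular iterations into consecutive windows. A window starting at $j$ contains the regular $t\ge j$ for which
$$\sum_{j\le i<t}\gamma_i\le\omega_j:=\frac{\|x_j\|}{N^2\sqrt k}.$$
Since $x_j\in\mathcal X$, we have $\omega_j\ge N^{-2}\max\{k^{-1/2},n^{-\delta}\tau_j\}$. If the next window starts with $\tau\le1/2$, then $\tau$ has increased by at least $\omega_j/2$. Thus at most $n^{\delta+o(1)}$ windows start with $\tau_j\le1/2$.

Once $\tau_t>1/2$, we have $1\le q(x_t)=O(k^2)$. By the stopping rule and Lemma 3(a), each such step multiplies $q$ by at least $1+\varepsilon\gamma_t$. Their step sizes therefore sum to $O(N/\varepsilon)$. Hence at most $n^{1/5+\delta+o(1)}$ windows start with $\tau_j>1/2$.

Within a window, $\|x_t\|=(1+o(1))\|x_j\|$. Let $V_w=\sum_i\gamma_i|(Zd_i^\circ)_w|$, summed over the steps between iterates of that window. For any set $U$ of $k$ vertices, (3) gives
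$$\sum_{w\in U}V_w\le4C_0N\omega_jk^{3/2}<k\|x_j\|.$$
So fewer than $k$ vertices have $V_w\ge\|x_j\|$. Any other vertex that is high during this window satisfies
$$(Zx_j^\circ)_w\ge(1-8\delta-o(1))\Lambda\|x_j\|-k^2/n.$$

We always have $k^2/n\le(c+o(1))\Lambda\|x_j\|$. If $\tau_j>1/2$, then $\|x_j\|\ge n^{-\delta}\sqrt k/2$, so $k^2/n=o(\|x_j\|)$. By Lemma 5(b), a window contributes $O(n^{1/2+\sigma+10\delta})$ high vertices, and only $O(n^{1/2+10\delta})$ if $\tau_j>1/2$. Summing over the windows and using (5) proves the claim.

**Step 2: a first selection requires large noise.** On $\mathcal T$, suppose a vertex $v$ is selected for the first time at a regular iteration $t$. Lemma 5(a) gives a vertex $w\notin S_t\cup K$ in its group with $(Wx_t)_w\ge(1-7\delta)\Lambda\|x_t\|$. Since $(x_t)_v=a_tk/n\le(x_t)_w$ and $\beta>0$, Lemma 1(a) gives $(Wx_t)_v\ge(Wx_t)_w$.

Moreover, $(Wx_t)_v\le(Zx_t^\circ)_v+x_t(K)$, and $x_t(K)\le k^2/n+\tau_tm_1\le k^2/n+\|x_t\|$. Therefore
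$$(Zx_t^\circ)_v\ge(1-7\delta-o(1))\Lambda\|x_t\|-k^2/n. \tag{12}$$

**Step 3: comparison of clique and non-clique vertices.** Fix $v\in K$ and $w\notin K$. Form a symmetric matrix $Z'$ by exchanging $Z_{vj}$ and $Z_{wj}$ for every $j\notin K\cup\{w\}$. Then $Z'$ has the same law as $Z$.

Suppose both matrices satisfy $\mathcal T$, and the run on $Z$ selects $v$ at a regular iteration. Let $t$ be the first iteration at which either run selects $v$ or $w$.

The two runs agree through $x_t$. Indeed, at each earlier iteration their common iterate ties $v$ and $w$. Each selected set is the first maximizer among feasible sets avoiding both vertices, and the two objectives agree on those sets by (∗). The selected sets therefore coincide. By (∗) again, so do the stopping decisions and step sizes. In particular, $t$ is regular in both runs.

If $w$ is selected at time $t$ in one run, then it is high in that run by (12). Otherwise, $v$ is selected in one run. We have
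$$(Z'x_t^\circ)_w=(Zx_t^\circ)_v+O(k/n),\qquad (Zx_t^\circ)_w=(Z'x_t^\circ)_v+O(k/n),$$
so (12) makes $w$ high in the other run. Consequently,
$$\Pr[\mathcal T,\ v\text{ is selected at a regular iteration}]\le2\Pr[\mathcal T,\ w\text{ is high}]+O(n^{-2}).$$

Average over $w\notin K$, use Step 1, and sum over $v\in K$. On $\mathcal T$, the expected number of clique vertices selected at regular iterations is at most $n^{1/4-4\delta+o(1)}$. By Markov's inequality, this number is at most $m_1$ with probability $1-n^{-2\delta+o(1)}$. In that event, every iteration reached is regular by induction, and $x_t(K)\le k^2/n+m_1\le n^{1/4}$. ∎

## G Proof of Theorem 3

Here $\beta=-k/2$. Write $M=\mathbf 1_K\mathbf 1_K^{\mathsf T}+\Psi$, where $\Psi=Z-I_K-(k/2)I$. Below, $C$ denotes constants depending only on $p$ and $r$.

With probability $1-o(1)$, we have $\|Z\|\le C\sqrt n$ (Vershynin, 2018, Section 4.4) and $\|Z\mathbf 1_K\|_\infty=o(k)$. For large $C_1$,
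$$-0.51kI\preceq\Psi\preceq-0.49kI.$$
Let $x\in\mathcal P$, and put $m=x(K)$ and $G=\max_{s\in\mathcal P}(s-x)^{\mathsf T}Mx$. Note that $q(x)\le m^2$.

**Case 1: $m\ge k/4$.** Put $d=\mathbf 1_K-x$ and $j=k-m$. Then $\|d\|_1=2j$ and $\|d\|^2\ge j^2/k$. Hence
$$G\ge jm+d^{\mathsf T}\Psi\mathbf 1_K-d^{\mathsf T}\Psi d\ge j\big(m-k/2-o(k)+0.49j\big)\ge0.4\,(k-m)m. \tag{13}$$

**Case 2: $m<k/4$.** Put $\omega=m+k^2/n$, so that $\omega\ge k/\sqrt n\ge1$. We show that
$$G\ge\omega^2/2. \tag{14}$$

Let $x'$ maximize $y^{\mathsf T}\Psi y$ over the points $y\in\mathcal P$ that vanish on $K$. Comparison with the uniform point outside $K$ gives $\|x'\|\le2k/\sqrt n$. The point $x'$ is independent of the rows of $Z$ indexed by $K$. Given $x'$, the entries of $Zx'$ in $K$ are therefore independent and centered, with fourth moments $O(\|x'\|^4)$. By Chebyshev's inequality, with probability $1-o(1)$,
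$$|\mathbf 1_K^{\mathsf T}Zx'|\le N\sqrt k\,\|x'\|,\qquad \|I_KZx'\|\le C\sqrt k\,\|x'\|.$$
This event does not depend on $x$.

In each group, move the clique mass of $x$ evenly onto the non-clique vertices whose coordinates are at most $1/2$. There are at least $n/(2r)$ of these. The result is a point $x^\circ+f\in\mathcal P$ with $\|f\|\le m\sqrt{2r/n}$. Optimality of $x'$ gives $(x^\circ+f-x')^{\mathsf T}\Psi x'\le0$.

Put $e=x-x'$. Since $\|I_Kx\|\le\|e\|$,
$$e^{\mathsf T}\Psi x'\le(I_Kx-f)^{\mathsf T}\Psi x'\le C\omega\sqrt k\,\|e\|+C\omega^2.$$
Testing the gap in the direction of $x'$ now gives
$$G\ge-m^2-e^{\mathsf T}\Psi x'-e^{\mathsf T}\Psi e\ge0.49k\|e\|^2-C\omega\sqrt k\,\|e\|-C\omega^2.$$

If $G\ge\omega^2$, then (14) holds. Otherwise, the last inequality gives $\sqrt k\,\|e\|\le C\omega$, and so
$$|\mathbf 1_K^{\mathsf T}Zx|\le N\sqrt k\,\|x'\|+\|Z\|\sqrt k\,\|e\|\le C\sqrt n\,\omega.$$
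Testing in the direction of $\mathbf 1_K$, and using $\|x\|^2\ge k^2/n$, we obtain for large $C_1$
$$G\ge(k-m)m-(1+k/2)m+0.49k^3/n-C\sqrt n\,\omega\ge k\omega/6.$$
Since $\omega\le k/3$, this proves (14).

**Conclusion.** By (13) and (14), the gap is positive at every $x\ne\mathbf 1_K$. A global maximizer exists and is stationary, so $\mathbf 1_K$ is the only stationary point.

Parts (a) and (c) of Lemma 3 still apply, because their proofs need only $M\succeq-\bar LI$. While $k-m>(1-p)k/40$, (13) and (14) give $G>\varepsilon m^2\ge\varepsilon q(x)$ and $G\ge1/2$. The algorithm therefore continues, and each step increases $q$ by $\Omega(1/(nk))$. Since $|q|=O(k^2)$ on $\mathcal P$, there are $O(nk^3)$ such steps.

Once $k-m\le(1-p)k/40$, we have $\|W(x-\mathbf 1_K)\|_\infty\le k/20$. Scores in $K$ are then at least $k-1-k/2-k/20$, and scores outside $K$ are at most $k/20+o(k)$. Lemma 3(c) applies with $h=k/3$, and it continues to apply as the iterates move toward $\mathbf 1_K$. The algorithm stops with $S_T=K$ within $O(n/k)$ further steps. ∎
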